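# Optimal randomized estimators for the A-optimal design criterion and its gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the A-optimal criterion of a Bayesian linear inverse problem, and its gradient, can be computed from a given number of PDE solves. Herman, Alexanderian, and Saibaba bound the errors of rank-$\ell$ randomized estimators by multiples of a spectral tail $\tau$ of the prior-preconditioned data-misfit Hessian. Using the same inputs and $O(\ell)$ solves, we replace $\tau$ by $(\tau/\ell)^2$ for the criterion and by $\tau/\ell$ for each partial derivative, whenever $\tau/\ell$ is below an absolute constant. The design-weighted gradient, as a whole vector, is as accurate as the criterion. The bounds need no eigenvalue gap and do not depend on the rank. We also prove lower bounds for all adaptive randomized algorithms. If the eigenvalues of the Hessian and of the prior covariance decay like $i^{-\alpha}$ and $i^{-\beta}$, with $\alpha>1$, the optimal error with $m$ solves is of order $m^{-2\alpha-\beta}$. The earlier bound is at best of order $m^{1-\alpha}$.

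**Key words.** A-optimal experimental design; Bayesian inverse problems; randomized trace estimation; multilevel Monte Carlo; query complexity

**AMS subject classifications.** 62K05, 68W20, 65C05, 68Q17, 35R30

## 1. Introduction

The unknown parameters of a PDE model usually have to be inferred from a small number of measurements, and the quality of the inference depends on where these are taken. For example, the initial state of a pollutant plume can be recovered only if the sensors lie where the flow carries information about it. Optimal experimental design makes this choice systematic.

We consider Bayesian linear inverse problems with $n_s$ candidate sensors and a vector $w\in[0,1]^{n_s}$ of sensor weights. An A-optimal design minimizes the trace of the posterior covariance, usually together with a sparsity penalty. An optimizer needs this criterion, $\Phi(w)$, and its gradient at many designs. Each evaluation requires forward and adjoint PDE solves, so the basic question is how much accuracy a given number of solves can buy.

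Herman, Alexanderian, and Saibaba [11] replace the prior-preconditioned data-misfit Hessian by a randomized approximation of rank $\ell$. They also precompute one number $s_j$ per sensor, which they use for the gradient. Their main theorem bounds the errors by multiples of a quantity that is at least
$$\tau=\sum_{i>k}\frac{\lambda_i}{1+\lambda_i},$$
where $\lambda_i$ are the eigenvalues of the Hessian and $k<\ell$ is a target rank. This article improves that theorem to the best order possible with these inputs.

**Related work.** The infinite-dimensional design problem is formulated in [1], and the analysis in [11] extends [17]. Persson and Kressner [15] obtained better constants for the Nyström approximation; see also [16]. Their nuclear norm bound gives an error of order $\tau$ for the criterion.

Smaller errors are possible if the part missed by the low-rank approximation is sampled. Examples are deflated trace estimation [8], Hutch++ [14], XTrace [6], funNyström++ [15], and FlexTrace [13]. Closest to our construction are the preconditioned estimators of Wenger et al. [20] for a log-determinant and its derivative, and of Cortinovis and Toni [4] for a log-determinant. The error bounds of these methods are of first order in the trailing eigenvalues. Theorem 4.1(c) shows that this is unavoidable, in our problem, for any method that relies on matrix-vector products alone.

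We use several known ideas: the Newton–Schulz step for a matrix inverse, Nyström preconditioning [7], deflation [8, 14], and the multilevel trace estimation of Hallman and Troester [10]. Exactly known low-order traces were exploited for other spectral sums in [2, 19]. Our lower bound builds on the fact that the unqueried block of a Gaussian matrix remains Gaussian [18], which was applied to trace estimation in [12].

**Our approach and contributions.**

1. We show that the numbers $s_j$ determine the first-order error of the criterion. Removing this error from the estimator of [11] gives a second-order bound without any additional solve (Theorem 3.3).
2. We sample the higher-order terms at a total cost of $17\ell$ solves. Our main result, Theorem 3.1, bounds the error by $O((\tau/\ell)^2)$. It also gives a finer bound that uses the decay of both the Hessian and the prior. The same bound holds for the design-weighted gradient, with no factor depending on the number or the strength of the sensors.
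3. We prove that no adaptive algorithm does better, even when it is given the $s_j$ (Theorem 4.1). When the prior is measured by its norm, as in [11], the bounds match for every decay profile of the Hessian, up to constant factors in the error and in the number of solves.

## 2. Preliminaries

This section fixes the notation and recalls the result to be improved.

We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_{(\nu)}$ for the spectral, Frobenius, and Schatten $\nu$-norms. For a random scalar or vector $Y$, we put $\|Y\|_{L^r}=(\mathbb E\|Y\|_2^r)^{1/r}$. Eigenvalues are listed in decreasing order and padded with zeros.

### 2.1. The A-optimal criterion

Let $G\in\mathbb R^{n_sn_t\times n}$ be the discretized forward map, preconditioned by the prior and scaled by the inverse noise standard deviations. Let $G_j$ contain its $n_t$ rows for sensor $j$. Set
$$P_j=G_j^\top G_j,\qquad H=\sum_jw_jP_j=B^\top B,\qquad R=(I+H)^{-1},$$
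where $B$ has row blocks $\sqrt{w_j}\,G_j$. The prior covariance is represented by a symmetric positive definite matrix $Z$. As in [11],
$$\Phi(w)=\operatorname{tr}((R-I)Z),\qquad \partial_j\Phi(w)=-\operatorname{tr}(P_jRZR).$$
The choice $Z=I$ gives the modified A-optimal criterion of [11], so our results cover that criterion too.

We denote the eigenvalues of $H$ by $\lambda_i$, and put
$$\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n),\qquad \gamma_k=\frac{\lambda_{k+1}}{\lambda_k},\qquad f(x)=\frac{x}{1+x},\qquad \tau=\operatorname{tr}f(\Lambda_2).$$

### 2.2. Computational model

We count cost as in [11]. A *PDE solve* is one product with $G$ or $G^\top$, and operations with $Z$ are not counted. The numbers
$$s_j=-\operatorname{tr}(P_jZ),\qquad j=1,\dots,n_s,$$
are inputs, as they are in [11, Algorithm 2]. They are computed once for all designs, at a cost of $\min\{n_sn_t,n\}$ solves, and $G$ itself is not stored. Corollary 3.2 treats the case where this precomputation is omitted.

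### 2.3. Low-rank estimators

Let $\widehat H\succeq0$ be an approximation of $H$ whose range lies in that of a matrix $V$ with at most $\ell$ orthonormal columns. Write $X=(I+\widehat H)^{-1}=I-VDV^\top$, and define
$$\widehat\Phi=\operatorname{tr}((X-I)Z),\qquad \widehat g_j=-\operatorname{tr}(P_jXZX).\tag{2.1}$$
Since
$$\widehat g_j=s_j+2\operatorname{tr}(P_jVDV^\top Z)-\operatorname{tr}(P_jVDV^\top ZVDV^\top),$$
all the $\widehat g_j$ are obtained from $GV$ and $GZV$, that is, from $2\ell$ solves.

In [11], $\widehat H=QTQ^\top$ with $T=Q^\top HQ$. Here $Q$ is the thin QR factor of $H^q\Omega$, and $\Omega$ is standard Gaussian with $\ell=k+p$ columns. The total cost is $2(q+2)\ell$ solves. For $p\ge2$, $q\ge1$, and $\gamma_k<1$, [11, Theorem 3.1] states that
$$\mathbb E|\Phi-\widehat\Phi|\le\|Z\|_2\,\tau',\qquad \mathbb E|\partial_j\Phi-\widehat g_j|\le2\|Z\|_2\|P_j\|_2\,\tau'.\tag{2.2}$$
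Here $\tau'=\tau+\operatorname{tr}f(\gamma_k^{2q-1}C_*\Lambda_2)$, and $C_*$ depends on $k$ and $p$ and grows linearly with the rank of $H$. We use (2.2) only for comparison.

## 3. Second-order estimation of the A-optimal criterion and its gradient

We derive the estimators in section 3.1, count their cost in section 3.2, and bound their errors in section 3.3.

### 3.1. Derivation of the estimators

**A correction that needs no solves.** For any $\widehat H$ as in section 2.3, define
$$\Phi^{\rm c}=\sum_jw_j\widehat g_j-\operatorname{tr}((I-X)^2Z)=\operatorname{tr}\big((2X-X(I+H)X-I)Z\big).\tag{3.1}$$
The first expression uses only quantities already computed. The second shows that $X$ has been improved by one Newton–Schulz step. Expanding the product gives
$$\Phi-\Phi^{\rm c}=\operatorname{tr}\big((X-R)(I+H)(X-R)Z\big)\ge0.\tag{3.2}$$

**Expansion of the remainder.** Draw a standard Gaussian $\Omega\in\mathbb R^{n_sn_t\times\ell}$, and let $U$ be an orthonormal basis of the range of $(BB^\top)^2\Omega$. We take
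$$\widehat H=B^\top UU^\top B,\qquad E=H-\widehat H,\qquad \Pi=I-VV^\top,$$
where $V$ is an orthonormal basis of the range of $\widehat H$. Then $0\preceq E\preceq H$, $\widehat H\Pi=0$, and $X^{1/2}\Pi=\Pi$.

For a matrix $A$, write $\bar A=X^{1/2}AX^{1/2}$, and set
$$K=-\bar E,\qquad M=(I-K)^{-1},\qquad S_t(A)=\sum_{a=0}^tK^a\bar AK^{t-a}.$$
We have $0\prec M\preceq I$ and $R=X^{1/2}MX^{1/2}$. Hence $\Phi=\operatorname{tr}(M\bar Z)-\operatorname{tr}Z$ and $\partial_j\Phi=-\operatorname{tr}(\bar P_jM\bar ZM)$.

Let $L=\lfloor\log_4\ell\rfloor$. The identity $M=\sum_{t<a}K^t+K^aM$, valid for every $a$, yields
$$\Phi=\Phi^{\rm c}+\sum_{t=2}^L\frac{\operatorname{tr}S_t(Z)}{t+1}+\operatorname{tr}(K^{L+1}M\bar Z),\tag{3.3}$$
$$\partial_j\Phi=\widehat g_j-\sum_{t=1}^L\operatorname{tr}(\bar P_jS_t(Z))-\operatorname{tr}(\bar P_j\Delta),\tag{3.4}$$
where
$$\Delta=K^{L+1}M\bar ZM+\sum_{a=0}^LK^a\bar ZK^{L+1-a}M.$$
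In (3.3), the terms of order zero and one combine to $\Phi^{\rm c}$ because $XEX=X(I+H)X-X$.

**Multilevel sampling.** Terms of higher order are smaller and more expensive, so they receive fewer samples. Let $N_t=\lfloor\ell/4^t\rfloor$, and let $Z_t$ be $Z$ with its $N_t$ largest eigenvalues set to zero. With independent standard Gaussian vectors $\xi_{t,i}$, define
$$\theta_t(A)=\operatorname{tr}\big(AS_t(Z-Z_t)\big)+\frac1{N_t}\sum_{i=1}^{N_t}\xi_{t,i}^\top AS_t(Z_t)\xi_{t,i}.$$
Given $\Omega$, this is an unbiased estimate of $\operatorname{tr}(AS_t(Z))$. Our estimators are
$$\widetilde\Phi=\Phi^{\rm c}+\sum_{t=2}^L\frac{\theta_t(I)}{t+1},\tag{3.5}$$
$$\widetilde g_j=\widehat g_j-\operatorname{tr}\big((\bar P_j-\Pi P_j\Pi)S_1(Z)\big)-\theta_1(\Pi P_j\Pi)-\sum_{t=2}^L\theta_t(\bar P_j).\tag{3.6}$$

The first-order term of the gradient is split because $\sum_jw_j\Pi P_j\Pi=\Pi E\Pi$. After weighting by the design, the sampled part of this term is therefore of second order in $E$.

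### 3.2. Computational procedure and cost

> **Algorithm 1.** Multilevel estimation of $\Phi$ and $\nabla\Phi$.
>
> *Input:* the design $w$, the matrix $Z$, the numbers $s_j$, and a sketch size $\ell$.
>
> 1. Compute $U$ and $B^\top U$, and from them $V$ and $D$.
> 2. Compute $\widehat g_j$ for all $j$, and then $\Phi^{\rm c}$.
> 3. Compute the explicit trace in (3.6) for all $j$.
> 4. For $t=1,\dots,L$, compute the required values of $\theta_t$.
> 5. Return (3.5) and (3.6).

Steps 1 and 2 take $5\ell$ and $2\ell$ solves. A product with $K$ takes two solves, and the vectors $Gx$ and $Gy$ give $x^\top P_jy$ for all $j$ at once.

With $S=S_1(Z)$, the trace in step 3 equals
$$\operatorname{tr}\big(\bar P_j(VV^\top S+SVV^\top-VV^\top SVV^\top)\big).$$
Forming $SV$ takes $4\ell$ solves and $GX^{1/2}SV$ takes $\ell$ more. The matrix $GX^{1/2}V$ is known from $GV$.

In step 4, the recursion $S_t(A)\xi=KS_{t-1}(A)\xi+\bar AK^t\xi$ shows that each sample at level $t$ takes at most $4t+2$ solves. Each of the $N_t$ leading eigenvectors $u$ of $Z$ takes at most $3t+1$ solves: $2t$ to form $K^aX^{1/2}u$ for $a\le t$, and one more for each of these vectors. The total is at most
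$$12\ell+\ell\sum_{t\ge1}(7t+3)4^{-t}<17\ell .$$
The eigenvectors of $Z$ do not depend on the design and involve no product with $G$.

### 3.3. Error analysis

For $\nu\in[1,4]$ and $\beta\ge0$, define
$$\rho_\nu=\Big(\frac1\ell\sum_{i>k}f(\lambda_i)^\nu\Big)^{1/\nu},\qquad \zeta_\beta=\max_{1\le i\le\ell}\Big(\frac i\ell\Big)^\beta\lambda_i(Z).$$
Thus $\rho_1=\tau/\ell$ and $\zeta_\beta\le\zeta_0=\|Z\|_2$. The algorithm does not depend on $k$, $\nu$, or $\beta$. Let $W=\operatorname{diag}(w)$.

**Theorem 3.1.** *For each $\beta\ge0$ there are constants $c,C>0$, depending only on $\beta$, with the following property. Let $\ell\ge64$ be a multiple of $4$, let $0\le k\le\ell/2$ and $1\le\nu\le4$, and fix a design $w$ for which $\rho_\nu\le c$. Then Algorithm 1 uses at most $17\ell$ PDE solves, and*
$$\|\Phi-\widetilde\Phi\|_{L^2}+\|W(\nabla\Phi-\widetilde g)\|_{L^2}\le C\zeta_\beta\,\rho_\nu^2.\tag{3.7}$$
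*If $\nu\le2$, then also, for every $j$,*
$$\|\partial_j\Phi-\widetilde g_j\|_{L^2}\le C\zeta_\beta\|P_j\|_2\,\rho_\nu.\tag{3.8}$$

*Proof.* See Appendix A.2. ∎

To compare with (2.2), take $\nu=1$ and $\beta=0$. This gives
$$\mathbb E|\Phi-\widetilde\Phi|\le C\|Z\|_2\Big(\frac\tau\ell\Big)^2,\qquad \mathbb E|\partial_j\Phi-\widetilde g_j|\le C\|Z\|_2\|P_j\|_2\frac\tau\ell .$$
At a binary design, (3.7) also controls the derivatives for all active sensors jointly. It does so without the factor $\|P_j\|_2$, which is large for accurate sensors.

The hypothesis $\tau\le c\ell$ excludes only a regime in which the bound on the criterion in (2.2) says little. Indeed, $|\Phi|\le\|Z\|_2(k+\tau)$, so for $\tau>c\ell$ the estimate $0$ satisfies that bound up to a constant factor.

Part of the gain remains if nothing is precomputed.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1 with $\nu\le2$, there are estimators that use at most $20\ell$ solves, do not use the $s_j$, and satisfy (3.7) with $\rho_\nu$ in place of $\rho_\nu^2$.*

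*Proof.* See Appendix A.2. ∎

Algorithm 1 costs a constant factor more than the method of [11], and this matters when the eigenvalues decay exponentially. The next result uses exactly the same solves as that method.

**Theorem 3.3.** *Let $\widehat H=QTQ^\top$ be the approximation of [11] described in section 2.3, with $p\ge2$, $q\ge1$, $k+p\le n$, and $\lambda_k>0$. Then the corrected estimator (3.1) satisfies $\Phi^{\rm c}\le\Phi$ and*
$$\mathbb E|\Phi-\Phi^{\rm c}|\le2\|Z\|_2\Big(1+\gamma_k^{2q-2}\frac{k}{p-1}\Big)\sum_{i>k}\lambda_if(\lambda_i).$$

*Proof.* See Appendix A.3. ∎

Each term $f(\lambda_i)$ of $\tau$ is here multiplied by $\lambda_i$. This is a gain when the discarded eigenvalues are small.

## 4. Optimality of the estimators

We now consider arbitrary algorithms in the model of section 2.2. An algorithm receives $Z$, $w$, and the $s_j$, and makes at most $m$ products with $G$ or $G^\top$. It may be randomized, may choose each vector using all earlier answers, and may perform any other measurable computation.

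Fix $\mu_1\ge\dots\ge\mu_n\ge0$ and $z_1\ge\dots\ge z_n>0$. We call a problem *admissible* if $\lambda_i(H)\le\mu_i$ and $\lambda_i(Z)\le z_i$ for all $i$. For $a=1,2$, put
$$\varepsilon_a=\Big(\frac1m\sum_{i=16m}^nz_i^2f(\mu_i)^{2a}\Big)^{1/2}.$$

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for every algorithm with $m\ge1$ solves. Over admissible problems with $n_s=2$, $n_t=n$, $w=(1,0)$, and $\|P_2\|_2\le1$, its worst-case root-mean-square error is at least*

* *(a) $c\,\varepsilon_2$, if it estimates $\Phi$ or $\partial_1\Phi$;*
* *(b) $c\,\varepsilon_1$, if it estimates $\partial_2\Phi$;*
* *(c) $c\,\varepsilon_1$, if it estimates $\Phi$ or $\partial_1\Phi$ without being given the $s_j$.*

*Proof.* See Appendix A.4. ∎

Parts (a), (b), and (c) correspond to (3.7), (3.8), and Corollary 3.2. In particular, (b) shows that the weight $W$ cannot be removed from (3.7).

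Let $e(m)$ be the smallest worst-case root-mean-square error for $\Phi$ attainable with $m$ solves. The next statement holds equally for $W\nabla\Phi$.

**Corollary 4.2.** *There are absolute constants $c,C>0$ such that the following hold.*

*(i) Let $z_i=1$ for all $i$, $m\ge1088$, and $\sum_{i>m/40}f(\mu_i)^4\le cm$. Then, over admissible problems,*
$$c\Big(\frac1m\sum_{i\ge16m}f(\mu_i)^4\Big)^{1/2}\le e(m)\le C\Big(\frac1m\sum_{i>m/40}f(\mu_i)^4\Big)^{1/2}.$$

*(ii) Over problems of all dimensions with $\|Z\|_2\le1$ and $\operatorname{tr}f(\Lambda_2)\le\tau$, we have $e(m)\asymp(\tau/m)^2$ for $m\ge C(k+\tau+1)$.*

*(iii) Let $\mu_i=i^{-\alpha}$ and $z_i=i^{-\beta}$, with $\alpha>1/4$, $\beta\ge0$, and $n\ge32m$. Then $e(m)\asymp m^{-2\alpha-\beta}$ for large $m$, with constants depending only on $\alpha$ and $\beta$.*

*Proof.* For the upper bounds, take $\ell=4\lfloor m/68\rfloor$. For $m\ge1088$, we have $\ell\ge\max\{64,m/20\}$. Apply Theorem 3.1 with $\nu=4$ and $k=\ell/2$ in (i) and (iii), and with $\nu=1$ in (ii). In (iii), $\rho_4=O(\ell^{-\alpha})$ and $\zeta_\beta\le\ell^{-\beta}$.

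The lower bounds follow from Theorem 4.1(a). For (ii), choose $n=32m$, $z_i=1$, and $\mu_i=\tau/(32m)$. ∎

Table 1 compares the resulting rates.

| Method | Error bound for $\Phi$ | Optimality |
|---|---|---|
| Low-rank estimators [11, 15] | at best $m^{1-\alpha}$ | |
| Corrected estimator (Theorem 3.3) | $m^{1-2\alpha}$ | |
| No precomputation (Corollary 3.2) | $m^{-\alpha-\beta}$ | optimal without the $s_j$ |
| Algorithm 1 (Theorem 3.1) | $m^{-2\alpha-\beta}$ | optimal |

*Table 1. Orders of the error bounds with $m$ PDE solves, for $\lambda_i(H)=i^{-\alpha}$, $\lambda_i(Z)=i^{-\beta}$, $\alpha>1$, and large $n$.*

## 5. Conclusion

We have determined the order of accuracy with which the A-optimal criterion and its gradient can be computed in the model of [11]. Sampling the remainder improves the bound from $\tau$ to $\tau/\ell$. The numbers already stored for the gradient then improve it to $(\tau/\ell)^2$ for the criterion and the weighted gradient, and no algorithm with these inputs can go further.

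The results are theoretical and assume exact arithmetic. We have not optimized the constants in Theorem 3.1 or tested Algorithm 1 numerically. Like (2.2), our bounds concern a fixed design, and it is open whether comparable rates hold uniformly along an optimization run with fixed random vectors. It would also be useful to know whether the $s_j$ allow higher accuracy when each sensor records only a few values, since our lower bound uses a large $n_t$.

## Appendix A. Proofs of bounds

### A.1. Auxiliary results

Let $A\succeq0$. Split its eigendecomposition after $k$ eigenvalues, with eigenvector blocks $U_1,U_2$ and trailing eigenvalue block $\Sigma$. If $\Omega$ is standard Gaussian with $k+p$ columns, then $\Omega_1=U_1^\top\Omega$ and $\Omega_2=U_2^\top\Omega$ are independent standard Gaussian matrices. We use the following facts from [9, Theorem 9.1, section 10.1, and Appendix A].

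* **(F1)** If $U$ is an orthonormal basis of the range of $A\Omega$, then almost surely $\|(I-UU^\top)A\|_2\le\|\Sigma\|_2+\|\Sigma\Omega_2\|_2\|\Omega_1^\dagger\|_2$.
* **(F2)** For $u\ge0$, $\mathbb P\{\|\Sigma\Omega_2\|_2>\|\Sigma\|_F+(\sqrt{k+p}+u)\|\Sigma\|_2\}\le e^{-u^2/2}$.
* **(F3)** For $k\ge2$, $p\ge4$, and $u\ge1$, $\mathbb P\{\|\Omega_1^\dagger\|_2\ge ue\sqrt{k+p}/(p+1)\}\le u^{-(p+1)}$.
* **(F4)** For $p\ge2$, $\mathbb E(\Omega_1\Omega_1^\top)^{-1}=I/(p-1)$.

We also use Hölder's inequality for Schatten norms, and the fact that deleting the off-diagonal blocks of a matrix does not increase these norms [3, Chapter IV].

For the residual $E$ of section 3.1, put
$$\delta=\max\{\|E\|_2,\ \ell^{-1/4}\|E\|_{(4)}\},\qquad \eta=\ell^{-1/2}\|E\|_F.$$

**Lemma A.1.** *Let $\ell$, $k$, and $\nu$ be as in Theorem 3.1, and let $\rho=\rho_\nu\le1/8$. There is an absolute constant $C_0\ge1$ such that $\|\delta\|_{L^{\ell/2}}\le C_0\rho$. If $\nu\le2$, then also $\|\eta\|_{L^2}\le C_0\rho$.*

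*Proof.* If $\operatorname{rank}B\le\ell$, then $E=0$ almost surely, so assume otherwise.

Put $k'=3\ell/4$ and $r=\ell/4$. Since $k'-k\ge\ell/4$, we have $f(\lambda_{k'+1})\le4^{1/\nu}\rho\le4\rho\le1/2$. Hence $\lambda_i\le2f(\lambda_i)$ for $i>k'$, and
$$\lambda_{k'+1}\le8\rho,\qquad \frac1\ell\sum_{i>k'}\lambda_i^{\nu'}\le(8\rho)^{\nu'}\quad\text{for all }\nu'\ge\nu.\tag{A.1}$$

The norm $\|E\|_2$ is the maximum of $x^\top BB^\top x$ over unit vectors $x$ orthogonal to $U$. With $A=(BB^\top)^2$, such vectors satisfy
$$(x^\top BB^\top x)^2\le x^\top Ax\le\|(I-UU^\top)A\|_2.$$
Applying (F1) with the split after $k'$ gives
$$\|E\|_2^2\le\|\Sigma\|_2+\|\Sigma\Omega_2\|_2\|\Omega_1^\dagger\|_2.$$

By (A.1), $\|\Sigma\|_2\le64\rho^2$ and $\|\Sigma\|_F\le64\sqrt\ell\rho^2$. Integrating (F2) shows that the $L^r$ norm of $\|\Sigma\Omega_2\|_2$ is $O(\sqrt\ell\rho^2)$. Integrating (F3) with $p=r$ shows that the $L^r$ norm of $\|\Omega_1^\dagger\|_2$ is at most
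$$(1+r)^{1/r}\frac{e\sqrt\ell}{r+1}\le\frac{8e}{\sqrt\ell}.$$
By independence, the $L^{2r}$ norm of $\|E\|_2$ is $O(\rho)$.

Finally, $E\preceq H$ implies $\lambda_i(E)\le\min\{\|E\|_2,\lambda_i\}$. Together with (A.1), this gives $\ell^{-1/\nu'}\|E\|_{(\nu')}\le\|E\|_2+8\rho$ for $\nu'\ge\nu$. Take $\nu'=4$ for $\delta$ and $\nu'=2$ for $\eta$. ∎

The next lemma lets us treat all sensors at once.

**Lemma A.2.** *Let $A_j\succeq0$, let $A=\sum_jA_j$, and let $S$ be symmetric. Then*
$$\Big(\sum_j\|A_jS\|_F^2\Big)^{1/2}\le\min\big\{\|A\|_2\|S\|_F,\ \|A\|_{(4)}\|S\|_{(4)},\ \|A\|_F\|S\|_2\big\}.$$

*Proof.* The square of the left side is $\operatorname{tr}(S^2\sum_jA_j^2)$. The first bound follows from $\sum_jA_j^2\preceq\|A\|_2A$. The third follows from $\sum_j\operatorname{tr}A_j^2\le\operatorname{tr}A^2$.

For the second, stack the matrices $A_j^{1/2}$ into $J$, so that $J^\top J=A$. The block diagonal part of $JJ^\top$ is $\operatorname{diag}(A_j)$, and $\sum_jA_j^2=J^\top\operatorname{diag}(A_j)J$. Therefore
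$$\Big\|\sum_jA_j^2\Big\|_F\le\|J\|_{(8)}^2\|JJ^\top\|_{(4)}=\|A\|_{(4)}^2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.2. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* The cost was counted in section 3.2. Write $\zeta=\zeta_\beta$, $\rho=\rho_\nu$, and $\omega=4^\beta$. In Steps 1–4 we condition on $\Omega$.

**Step 1. Basic estimates.** Since $N_t+1>\ell/4^t$ and $\ell<4^{L+1}$,
$$\|Z_t\|_2\le\zeta\omega^t,\qquad \ell\|Z\|_2\le\zeta(4\omega)^{L+1}.\tag{A.2}$$
The map $A\mapsto\bar A$ increases no Schatten norm. For $t\ge2$, measure two factors $K$ in each term of $S_t$ in the Schatten 4-norm, and the other factors in the spectral norm. This gives
$$\|S_t(Z_t)\|_F\le(t+1)\zeta\omega^t\ell^{1/2}\delta^t.\tag{A.3}$$
For $t=1$,
$$\|S_1(Z_1)\|_{(4)}\le2\zeta\omega\ell^{1/4}\delta,\qquad \|S_1(Z_1)\|_F\le2\zeta\omega\ell^{1/2}\eta.\tag{A.4}$$
A Gaussian quadratic form $\xi^\top A\xi$ has variance at most $2\|A\|_F^2$, and $N_t\ge\ell4^{-t}/2$. Hence
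$$\operatorname{Var}(\theta_t(A))^{1/2}\le2^{t+1}\ell^{-1/2}\|AS_t(Z_t)\|_F.\tag{A.5}$$

**Step 2. Sampling errors at levels $t\ge2$.** Put $\sigma_t=2(t+1)\zeta(2\omega\delta)^t$. By (A.3) and (A.5), level $t$ contributes a root-mean-square error of at most $\sigma_t$ to $\widetilde\Phi$, and at most $\|P_j\|_2\sigma_t$ to $\widetilde g_j$.

For the weighted gradient, observe that
$$0\preceq\sum_jw_j\bar P_j=\bar H=I-X-K\preceq(1+\delta)I.\tag{A.6}$$
The first bound of Lemma A.2, with $A_j=w_j\bar P_j$, shows that the contribution to $W\widetilde g$ is at most $(1+\delta)\sigma_t$.

**Step 3. Sampling error at level one.** This level does not enter $\widetilde\Phi$. For $W\widetilde g$, use the second bound of Lemma A.2 with $A_j=w_j\Pi P_j\Pi$. The sum of these matrices is $\Pi E\Pi$, whose Schatten 4-norm is at most $\ell^{1/4}\delta$. By (A.4) and (A.5), the contribution is at most $8\omega\zeta\delta^2$.

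For a single component $\widetilde g_j$, the Frobenius bound in (A.4) gives a contribution of at most $8\omega\zeta\|P_j\|_2\eta$.

**Step 4. Truncation errors.** The matrix $K^{L+1}M\bar Z$ and each of the $L+2$ terms of $\Delta$ contain $L+1\ge4$ factors $K$. Measure four of them in the Schatten 4-norm. By (A.2), each of these matrices has nuclear norm at most
$$\ell\|Z\|_2\delta^{L+1}\le\zeta(4\omega\delta)^{L+1}.$$
This bounds the last term of (3.3), and it gives $\|\Delta\|_{(1)}\le(L+2)\zeta(4\omega\delta)^{L+1}$.

The last term of (3.4) is at most $\|P_j\|_2\|\Delta\|_{(1)}$ in absolute value. Moreover, for suitable signs, (A.6) gives
$$\sum_jw_j|\operatorname{tr}(\bar P_j\Delta)|=\operatorname{tr}\Big(\sum_j\pm w_j\bar P_j\,\Delta\Big)\le(1+\delta)\|\Delta\|_{(1)}.$$

**Step 5. The expectation bound.** Define
$$\Xi=2\zeta(1+\delta)\sum_{t=2}^{L+1}(t+1)(4\omega\delta)^t.$$
Adding the contributions of Steps 2–4, the conditional root-mean-square errors of $\widetilde\Phi$ and of $W\widetilde g$ are each at most $\Xi$. Here the term $8\omega\zeta\delta^2$ is absorbed by the slack at $t=2$. The conditional error of $\widetilde g_j$ is at most $\|P_j\|_2(\Xi+8\omega\zeta\eta)$.

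Take $c=1/(8\omega C_0)$, so that $4\omega C_0\rho\le1/2$. Since $2(L+2)\le\ell/2$ for $\ell\ge64$, Lemma A.1 gives $\|\delta^t\|_{L^2}\le(C_0\rho)^t$ for all $t\le L+2$. By Minkowski's inequality,
$$\|\Xi\|_{L^2}\le4\zeta\sum_{t\ge2}(t+1)(4\omega C_0\rho)^t\le32\zeta(4\omega C_0\rho)^2.$$
This proves (3.7). If $\nu\le2$, then $\|\eta\|_{L^2}\le C_0\rho$, and (3.8) follows. ∎

*Proof of Corollary 3.2.* Define $\theta_0$ as in section 3.1, with $N_0=\ell$. In Algorithm 1, replace $s_j$ by
$$\widetilde s_j=-\operatorname{tr}\big((P_j-\Pi P_j\Pi)Z\big)-\theta_0(\Pi P_j\Pi).$$
The first term is obtained from $GV$ and $GZV$, and the second takes $3\ell$ further solves. Because $\Pi\bar Z\Pi=\Pi Z\Pi$, the estimate $\widetilde s_j$ is unbiased given $\Omega$.

The replacement adds $\sum_jw_j(\widetilde s_j-s_j)$ to $\widetilde\Phi$ and $W(\widetilde s-s)$ to $W\widetilde g$. We have $\|Z_0\|_2\le\zeta$ and $\sum_jw_j\Pi P_j\Pi=\Pi E\Pi$. By (A.5), the linearity of $\theta_0$, and the third bound of Lemma A.2, both additions have conditional root-mean-square size at most $2\zeta\eta$. Now apply Lemma A.1 and (3.7). ∎

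### A.3. Proof of Theorem 3.3

**Step 1. The structural bound.** In this proof $\Pi=I-QQ^\top$, so that $X=\Pi+Q(I+T)^{-1}Q^\top$. Then
$$(I+H)(X-R)=(H-\widehat H)X=H\Pi+\Pi HQ(I+T)^{-1}Q^\top .$$
The two terms on the right have orthogonal row spaces. By (3.2),
$$0\le\Phi-\Phi^{\rm c}\le\|Z\|_2\Big(\|R^{1/2}H\Pi\|_F^2+\|R^{1/2}\Pi HQ(I+T)^{-1}\|_F^2\Big).$$
The matrix $(I+H)^{1/2}Q(I+T)^{-1}Q^\top(I+H)^{1/2}$ is an orthogonal projector. Hence
$$Q(I+T)^{-2}Q^\top\preceq Q(I+T)^{-1}Q^\top\preceq R\preceq I,$$
and both squared norms are at most $\operatorname{tr}(\Pi HRH)$. With $\phi(x)=xf(x)$ and orthonormal eigenvectors $u_i$ of $H$, we obtain
$$\Phi-\Phi^{\rm c}\le2\|Z\|_2\sum_i\phi(\lambda_i)\|\Pi u_i\|_2^2.\tag{A.7}$$

**Step 2. The expectation bound.** For $i>k$, use $\|\Pi u_i\|_2\le1$. For $i\le k$, the range of $Q$ contains
$$\lambda_i^{-q}H^q\Omega\Omega_1^\dagger e_i=u_i+\lambda_i^{-q}U_2\Lambda_2^q\Omega_2\Omega_1^\dagger e_i.$$
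By (F4),
$$\mathbb E\|\Pi u_i\|_2^2\le\frac1{p-1}\sum_{h>k}\Big(\frac{\lambda_h}{\lambda_i}\Big)^{2q}.$$
Since $\phi(x)/x^2$ is decreasing, $\phi(\lambda_i)(\lambda_h/\lambda_i)^{2q}\le\gamma_k^{2q-2}\phi(\lambda_h)$ for $i\le k<h$. Substituting into (A.7) completes the proof. ∎

### A.4. Proof of Theorem 4.1

The main step is a lower bound for a sum of traces. Its idea is that changing the sign of the trace of an unqueried block affects neither the answers to the queries nor the Frobenius norm.

**Lemma A.3.** *Let $r\ge1$, and let $2r\le d_1<d_2<\cdots$ be finitely many integers. Let $h_b\in C^1[-\frac1{10},\frac1{10}]$ satisfy $|h_b'|\ge a_b\ge0$. Consider symmetric matrices $A_b\in\mathbb R^{d_b\times d_b}$ with $\|A_b\|_2\le\frac1{10}$. An algorithm is told all the norms $\|A_b\|_F$, and in each of $r$ adaptive rounds it may multiply every $A_b$ by one vector. Then its worst-case mean squared error for $\Psi=\sum_b\operatorname{tr}h_b(A_b)$ is at least*
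$$\frac cr\sum_bd_ba_b^2,$$
*where $c>0$ is an absolute constant.*

*Proof.* **Step 1. A random input.** Let $Y_b$ be symmetric, with independent centered Gaussian entries on and above the diagonal, of variance 2 on the diagonal and 1 off it. Let $\chi_b$ be standard normal, and take all these variables independent. Put
$$J_b=Y_b+r^{-1/2}\chi_bI,\qquad A_b=\frac{J_b}{30\Gamma\sqrt{d_b}},$$
where $\Gamma>2$ is an absolute constant chosen in Step 4.

Extend the algorithm arbitrarily to inputs that violate the norm constraint. It suffices to bound from below the expected squared error restricted to valid inputs. By conditioning on its random seed, we may take the algorithm to be deterministic. We may also assume that its $r$ queries to each matrix are orthonormal.

**Step 2. Accounting for adaptivity.** We construct matrices $J_b^{(i)}$ for $0\le i\le r$, starting from $J_b^{(0)}=J_b$. Let $\mathcal D_i$ consist of the Frobenius norms and the first $i$ columns of all the $J_b^{(i)}$. We maintain three properties.

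* The family $(J_b^{(i)})_b$ has the same law and the same Frobenius norms as $(J_b)_b$.
* The data $\mathcal D_i$ determine the first $i$ queries and answers. They also determine an orthonormal basis $O_b$ of the orthogonal complement of the queries to $A_b$.
* The trailing block of $J_b^{(i)}$ of order $d_b-i$ is $O_b^\top J_bO_b$.

The next query $v_b$ is a function of $\mathcal D_i$. Choose an orthogonal matrix $F_b$, also a function of $\mathcal D_i$, with $O_bF_be_1=v_b$. Obtain $J_b^{(i+1)}$ by replacing the trailing block with $F_b^\top O_b^\top J_bO_bF_b$ and leaving all other entries unchanged.

Conjugating the trailing blocks by fixed orthogonal matrices preserves both the joint law and $\mathcal D_i$. Their conditional law given $\mathcal D_i$ is therefore invariant under conjugation, and the first property persists.

The components of $J_bv_b$ along the earlier queries are known by symmetry. Its other components form the first column of the conjugated block. Taking the remaining columns of $O_bF_b$ as the new $O_b$ preserves the other two properties.

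**Step 3. The hidden signs.** Let $x_b$ and $y_b$ be the means of the first $r$ and the last $d_b-r$ diagonal entries of $J_b^{(r)}$. The centered matrix $J_b^{(r)}-\operatorname{diag}(x_bI,y_bI)$ is independent of $(x_b,y_b)$. The pair $\sqrt r\,(x_b,y_b)$ is centered Gaussian with covariance
$$\begin{bmatrix}3&1\\1&1+2r/(d_b-r)\end{bmatrix}.$$
The last entry lies in $[1,3]$. On $[-2,2]^2$, the density of the pair is therefore bounded above and below by positive absolute constants.

Let $\mathcal I$ be the $\sigma$-field generated by all the centered matrices, the $x_b$, and the $|y_b|$. It determines $\mathcal D_r$, and hence the output. It also determines $\Pi_b=O_bO_b^\top$ and $J_b^\circ=J_b-y_b\Pi_b$. Given $\mathcal I$, only the signs of the $y_b$ are unknown, and they are independent.

By the density bounds, there is an absolute $c_1>0$ such that the event
$$\mathcal E_b=\{\sqrt r|x_b|\le1,\ 1\le\sqrt r|y_b|\le2\}\in\mathcal I$$
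has probability at least $c_1$, and on this event both signs of $y_b$ have conditional probability at least $c_1$.

**Step 4. The norm constraint.** Let $\mathcal G\in\mathcal I$ be the event that
$$\|J_b^\circ\pm|y_b|\Pi_b\|_2\le3\Gamma\sqrt{d_b}\quad\text{for every $b$ and both signs.}$$
On $\mathcal G$, every choice of signs gives a valid input. Since $|y_b|\le\|J_b\|_2$, the event $\mathcal G$ occurs whenever $\|J_b\|_2\le\Gamma\sqrt{d_b}$ for all $b$.

By [5, Theorem II.11], $\mathbb P\{\|Y_b\|_2>2\sqrt{d_b}+u\}\le2e^{-u^2/4}$. Combining this with the tail bound for $\chi_b$, and using that the $d_b$ are distinct, gives
$$\mathbb P(\mathcal G^c)\le\sum_{d\ge1}4e^{-(\Gamma-2)^2d/16}.$$
Fix $\Gamma$ so that the right side is at most $c_1/2$.

**Step 5. The conditional variance.** Suppose $a_b>0$. On $\mathcal G\cap\mathcal E_b$, the two possible values of $A_b$ differ by $u\Pi_b$ with $u\ge1/(15\Gamma\sqrt{rd_b})$. The segment joining them satisfies the norm constraint.

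At a point $A$ of this segment, the derivative of $\operatorname{tr}h_b$ in the direction $\Pi_b$ is $\operatorname{tr}(\Pi_bh_b'(A))$. It has constant sign, and its magnitude is at least $a_b(d_b-r)\ge a_bd_b/2$. The two values of $\operatorname{tr}h_b(A_b)$ thus differ by at least $a_b\sqrt{d_b/r}/(30\Gamma)$.

The output $\widetilde\Psi$ is $\mathcal I$-measurable, and the signs are conditionally independent. Therefore
$$\mathbb E\big[1_{\mathcal G}(\widetilde\Psi-\Psi)^2\big]\ge\mathbb E\big[1_{\mathcal G}\operatorname{Var}(\Psi\mid\mathcal I)\big]\ge\sum_b\mathbb P(\mathcal G\cap\mathcal E_b)\frac{c_1^2a_b^2d_b}{900\,\Gamma^2r}.$$
Each probability is at least $c_1/2$, which proves the lemma. ∎

*Proof of Theorem 4.1.* We may assume $n\ge16m$.

**Step 1. The problems.** Let $r=2m$ and $d_b=2^{b+1}m$, for those $b\ge1$ with $4d_b\le n$. Assign consecutive groups of $2d_b$ coordinates to these indices. All coordinates in group $b$ then have index below $4d_b$.

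Put $\kappa_b=\kappa_0f(\mu_{4d_b})$, where $\kappa_0\le1/5$ is a small absolute constant. On group $b$, define
$$G_1=\sqrt{\kappa_b}\begin{bmatrix}2I+A_b&\\&I-2A_b\end{bmatrix},\qquad G_2=\begin{bmatrix}I&\\&0\end{bmatrix},\qquad Z=z_{4d_b}I,$$
with $A_b$ as in Lemma A.3. On the remaining coordinates, let $G_1=G_2=0$ and $Z=z_nI$. For $w=(1,0)$ we have $H=G_1^2\preceq\operatorname{diag}(\mu_i)$ and $Z\preceq\operatorname{diag}(z_i)$, so the problem is admissible.

A PDE solve can be simulated by two products with each $A_b$. The number $s_2$ does not depend on the $A_b$. Since $(2+x)^2+(1-2x)^2=5+5x^2$,
$$s_1=-5\sum_bz_{4d_b}\kappa_b\big(d_b+\|A_b\|_F^2\big).$$
Every algorithm with $m$ solves is therefore an algorithm of the kind in Lemma A.3.

**Step 2. Part (a).** The matrices $Z$ and $H$ commute. Hence $\Phi-s_1$ and $\partial_1\Phi-s_1$ both have the form $\operatorname{tr}(Z\psi(H))$, with
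$$\psi(y)=y-\frac y{1+y}\qquad\text{and}\qquad\psi(y)=y-\frac y{(1+y)^2},$$
respectively. In the two cases, $\psi'(y)=c_\psi y+O(y^2)$ with $c_\psi=2$ and $c_\psi=4$.

The corresponding functions in Lemma A.3 are
$$h_b(x)=z_{4d_b}\big[\psi(\kappa_b(2+x)^2)+\psi(\kappa_b(1-2x)^2)\big],$$
with derivatives
$$h_b'(x)=z_{4d_b}\Big(2c_\psi\kappa_b^2\big[(2+x)^3-2(1-2x)^3\big]+O(\kappa_b^3)\Big).$$
The bracket exceeds 3 for $|x|\le1/10$. Thus $h_b'\ge z_{4d_b}\kappa_b^2$ if $\kappa_0$ is small enough.

**Step 3. Parts (b) and (c).** For $\partial_2\Phi$, the functions are $h_b(x)=-z_{4d_b}(1+\kappa_b(2+x)^2)^{-2}$.

For (c), replace the block $I-2A_b$ by zero. This is allowed because $s_1$ no longer has to be supplied. Then $h_b(x)=-z_{4d_b}\psi(\kappa_b(2+x)^2)$, with $\psi(y)=y/(1+y)$ for $\Phi$ and $\psi(y)=y/(1+y)^2$ for $\partial_1\Phi$.

In all three cases, $|h_b'|\ge z_{4d_b}\kappa_b$ if $\kappa_0$ is small enough.

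**Step 4. Summing over the groups.** Let $a=2$ in part (a), and $a=1$ otherwise. By Lemma A.3, the worst-case mean squared error is at least an absolute constant times
$$\frac1m\sum_bd_b\,z_{4d_b}^2f(\mu_{4d_b})^{2a}.$$
The intervals $[4d_b,8d_b)$ cover $\{16m,\dots,n\}$, and $z_i^2f(\mu_i)^{2a}$ is nonincreasing in $i$. The last display is therefore at least $\varepsilon_a^2/4$. ∎
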